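\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Finite Mean Enstrophy at Every Time for the 2D Navier--Stokes Equation with No-Slip Walls and Nondegenerate Multiplicative Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the 2D stochastic Navier--Stokes equation in a smooth bounded domain with the no-slip condition. The noise is Lipschitz, of linear growth and of arbitrary intensity. If its coefficient is independent of time and forces all Stokes modes with at least polynomially small amplitudes, and the initial velocity has enough moments, we show that $\E\|u(t)\|_{H^1}^2<\infty$ for every $t>0$. For this class of noises, this answers a question of Kukavica, U\u{g}urlu and Ziane. For deterministic $H^1$ data, we also obtain moments of order $2(1-d)$ for the supremum over a set of times of finite $d$-dimensional upper Minkowski content, $d<1$, and continuity of the corresponding cost functionals. In contrast, for every Lipschitz noise there are random data in $L^2(\Omega;H^1)$ whose energy has all moments and for which $\E\sup_{[0,T]}\|u\|_{H^1}^2=\infty$.
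\end{abstract}

\section{Introduction}

Let $\OO\subset\mathbb{R}^2$ be a smooth bounded domain. We study the stochastic Navier--Stokes equation (SNSE)
\begin{align}
\label{snse}
du+(u\cdot\nabla u+\nabla p-\nu\Delta u)\,dt&=(f+\phi(t,u))\,dt+g(u)\,d\WW,\nonumber\\
\nabla\cdot u&=0,\nonumber\\
u(0)&=u_0,
\end{align}
with $u=0$ on $\partial\OO$. Here $\nu>0$ is the viscosity, $f$ is a body force, $\phi$ is a feedback control, $\WW$ is a cylindrical Brownian motion and $g$ is Lipschitz. We write $H$ and $V$ for the usual spaces of solenoidal fields with the $L^2$ and $H^1_0$ norms.

The equation has global pathwise solutions in $V$ \cite{GZ09}, but little is known about their moments. On the torus the nonlinear term conserves the enstrophy $\|u\|_V^2$, and so
\begin{equation}
\label{torus}
\E\sup_{[0,T]}\|u\|_V^p\le C\,(1+\E\|u_0\|_V^p).
\end{equation}
A wall produces enstrophy, and the classical bound for this production is exponential in a power of the energy. When $g$ grows linearly, the energy may have lognormal tails, and then this bound is not integrable to any positive power. Kukavica and Vicol \cite{KV} obtained a doubly logarithmic moment of $\sup\|u\|_V$. Kukavica, U\u{g}urlu and Ziane \cite{KUZ} improved it to a single logarithm, and they recorded two open questions.
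\begin{enumerate}
\item[(Q1)] Is $\E\|u(t)\|_V^2$ finite at every deterministic time $t$?
\item[(Q2)] Do the Galerkin approximations satisfy $\E\sup_{[0,T]}\|u-u^n\|_V^2\to0$?
\end{enumerate}
The energy inequality answers (Q1) for almost every $t$, but gives no information at a prescribed time. The missing moments matter in applications. The numerical analysis in \cite{BP} works with stopping times. U\u{g}urlu \cite{U}, who extended the feedback framework of \cite{B00} to the control of extreme events, had to compose the vorticity cost of Abergel and Temam \cite{AT90} with $\log(1+x)^{1-\epsilon}$.

We answer (Q1) affirmatively when $g$ is independent of time and polynomially nondegenerate, $\phi$ is admissible in the sense of Definition \ref{controls}, and $\|u_0\|_H$ has enough moments. Any time-independent Lipschitz noise becomes nondegenerate once an arbitrarily small additive noise with a power-law spectrum is added. There is no condition on the viscosity or on the growth constant of $g$. For deterministic $u_0\in V$, every $m$ and every closed $\TT\subset[0,T]$, we prove
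\begin{equation}
\label{intro}
\PP\Big(\sup_{t\in\TT}\|u(t)\|_V^2>\Lambda\Big)\le C_m\,\frac{\mathcal N(\TT,1/\Lambda)}{\Lambda\,(\log\Lambda)^m},\qquad\Lambda\ge2,
\end{equation}
where $\mathcal N(\TT,\delta)$ is the least number of intervals of length $\delta$ covering $\TT$. A single time gives the second moment, and the whole interval gives logarithmic moments. Sets of intermediate dimension give the intermediate powers. Thus the logarithm of \cite{KUZ,U} is the endpoint of a scale of polynomial bounds. The estimate is uniform over Galerkin systems and controls. It yields $\sup_{t\le T}\E\|u(t)-u^n(t)\|_V^2\to0$, and optimal feedbacks for costs with no logarithm.

We also show that \eqref{torus} fails in every smooth bounded domain, for every $p>0$ and every Lipschitz noise. In particular, (Q2) has a negative answer in the class $u_0\in L^4(\Omega;H)\cap L^2(\Omega;V)$ used in \cite{KUZ,U}. The counterexample uses random data. We do not decide whether $\sup_{[0,T]}\|u\|_V$ has a polynomial moment for deterministic data and linearly growing noise. Nor do we settle (Q1) for degenerate noise, where we only bound the Hausdorff dimension of the set of exceptional times.

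The idea behind \eqref{intro} is that a burst of enstrophy of height $\Lambda$ can last only for a time of order $1/\Lambda$, up to factors of the energy. We do not exclude such bursts. We show that the noise prevents them from being aimed at a given time. Up to an error $e^{-L}$ and a fixed factor, the law of the solution is dominated by its translate in time by any $s\le cL^{-N}$. Taking $L=2\log\Lambda$, we may replace a fixed time by a time average at the price of a power of $\log\Lambda$. Logarithmic moments are enough to pay this price.

Several ingredients come from earlier work. The logarithmic estimate is that of \cite{KUZ}, and dividing the enstrophy balance by the enstrophy goes back to \cite{FGT}. Our coupling combines the nudging of low modes (see \cite{GMR}) with coupling by change of measure under a singular drift \cite{W11}, and it uses growing spectral cutoffs in the spirit of \cite{LR}. Equivalence of transition probabilities was proved for certain additive noises in \cite{FM}. Stationarity, or equivalence of laws, has been used to obtain almost sure regularity at a fixed time in 3D \cite{FR,R08}. Such qualitative statements do not transfer moments. For that we need the size of the error and of the time window in Proposition \ref{shift}.

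Section 2 contains the setting and the assumptions. In Section 3 we state the results and prove the moment bounds. Section 4 contains a convergence lemma and the counterexample.

\section{Functional Setting}

\subsection{Deterministic Framework}
Let $\mathcal V$ be the space of smooth, compactly supported, divergence-free fields on $\OO$. Its closures in $L^2$ and $H^1$ are $H$ and $V$. We write $\langle\cdot,\cdot\rangle$ for the inner product of $H$ and set $\|u\|_V=\|\nabla u\|_{L^2}$. The Stokes operator $A$ has domain $\mathcal D(A)=V\cap H^2$, eigenvalues $0<\lambda_1\le\lambda_2\le\cdots$ and orthonormal eigenfunctions $e_k$. We extend $\|u\|_V$ and $\|Au\|_H$ by $+\infty$ to lower semicontinuous functions on $H$.

Let $P_n$ be the projection onto $H_n=\operatorname{span}(e_1,\dots,e_n)$, with $P_\infty=I$ and $H_\infty=H$. Let $\Pi_\lambda$ be the projection onto the modes with $\lambda_k\le\lambda$. Then
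\begin{equation}
\label{gap}
\|w\|_V^2+\lambda\|\Pi_\lambda w\|_H^2\ge\lambda\|w\|_H^2 .
\end{equation}
The Leray projection $B(u,v)$ of $u\cdot\nabla v$ satisfies $\langle B(u,v),v\rangle=0$. Ladyzhenskaya's inequality gives (see \cite{CF88})
\begin{align}
|\langle B(w,u),w\rangle|&\le C\|w\|_H\|w\|_V\|u\|_V,\label{B1}\\
\|B(u,u)\|_H&\le C\|u\|_H^{1/2}\|u\|_V\|Au\|_H^{1/2}.\label{B2}
\end{align}

\subsection{Stochastic Framework}
We fix a filtered probability space satisfying the usual conditions, and a cylindrical Brownian motion $\WW$ on a separable Hilbert space $U$. The Hilbert--Schmidt operators from $U$ to $Y$ are denoted by $L_2(U,Y)$. We often use the exponential inequality: if $M$ is a continuous local martingale with $M_0=0$ and $\langle M\rangle_T\le b$ almost surely, then
\begin{equation}
\label{expo}
\PP\Big(\sup_{[0,T]}M\ge a\Big)\le e^{-a^2/(2b)} .
\end{equation}

\subsection{Conditions on the Noise}
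We fix $K\ge1$ and $f\in H$ with $\|f\|_H\le K$. Throughout, for both $Y=H$ and $Y=V$, we assume
\begin{equation}
\label{lip}
\|g(0)\|_{L_2(U,Y)}\le K,\qquad\|g(x)-g(y)\|_{L_2(U,Y)}\le K\|x-y\|_Y .
\end{equation}
Let $g(x)^*:H\to U$ be the adjoint of $g(x):U\to H$. Given a nondecreasing function $\psi$, we call $g$ \emph{$\psi$-nondegenerate} if
\begin{equation}
\label{nd}
\|\Pi_\lambda v\|_H\le\psi(\lambda)\,\|g(x)^*v\|_U,\qquad x,v\in H,\quad\lambda\ge1 .
\end{equation}
We call it \emph{polynomially nondegenerate} if this holds with $\psi(\lambda)=K\lambda^K$. For large $K$, an example is
\begin{equation}
\label{example}
g(u)\,d\WW=g_0(u)\,d\WW^0+\varepsilon\sum_{k\ge1}\lambda_k^{-\beta}e_k\,dW_k,\qquad\varepsilon>0,\quad\beta>1,
\end{equation}
where the Brownian motions are independent and $g_0$ is any coefficient that is Lipschitz in $H$ and in $V$. The first term may be $\sigma u\,dW_0$ with any $\sigma$.

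We use \eqref{nd} through the following consequence of the Riesz theorem. If $|\langle z,v\rangle|\le a\|g(x)^*v\|_U$ for all $v\in H$, then $z=g(x)h$ for some $h$ with $\|h\|_U\le a$. The solution of least norm is
\[
g(x)^\dagger z=\lim_{\delta\downarrow0}g(x)^*\big(g(x)g(x)^*+\delta\big)^{-1}z,
\]
which is a Borel function of $(x,z)$.

\subsection{Notion of Solution}
\begin{definition}
\label{controls}
The class $\UU$ of admissible feedbacks consists of the maps $\phi:[0,\infty)\times H\to H$ such that, for all $s,t\ge0$ and $x,y,v\in H$,
\begin{gather}
\|\phi(t,x)\|_V\le K(1+\|x\|_V),\qquad\|\phi(t,x)-\phi(t,y)\|_H\le K\|x-y\|_H,\label{U1}\\
|\langle\phi(t,x)-\phi(s,x),v\rangle|\le K|t-s|\,\|g(x)^*v\|_U .\label{U2}
\end{gather}
\end{definition}
The class contains $0$ and is invariant under time shifts. Condition \eqref{U2} is empty for time-independent feedbacks. For the noise \eqref{example} and large $K$, it also holds for feedbacks that are uniformly Lipschitz in time and take values in a finite-dimensional subspace of $\mathcal V$. Such actuators may be supported in any open subset of $\OO$.

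For $\phi\in\UU$, $n\in\mathbb N\cup\{\infty\}$ and an $\mathcal F_0$-measurable $u_0\in H$, let $u^n_\phi$ be the adapted solution of
\begin{equation}
\label{eq}
du+\big(\nu Au+P_nB(u,u)\big)dt=P_n\big(f+\phi(t,u)\big)dt+P_ng(u)\,d\WW,\qquad u(0)=P_nu_0,
\end{equation}
with paths in $C([0,T];H)\cap L^2(0,T;V)$ for all $T$. The solution of \eqref{snse} is $u_\phi=u^\infty_\phi$.

We use the following standard facts; see \cite{B00,CM,LRo}. The solution exists and is pathwise unique. This remains true after adding a progressively measurable drift that is Lipschitz on $H$. The solution is unique in law and has the strong Markov property. For $p\ge1$,
\begin{equation}
\label{energy}
\E\Big(\sup_{[0,T]}\|u\|_H^2+\int_0^T\|u\|_V^2\,dt\Big)^p\le C_p\,\E(1+\|u_0\|_H)^{2p}.
\end{equation}
If $u_0\in V$ almost surely, the paths lie in $C([0,T];V)\cap L^2(0,T;\mathcal D(A))$; see \cite{GZ09,U}. Under \eqref{lip}, this also follows by letting $n\to\infty$ in the Galerkin case of Lemma \ref{log}.

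Constants may depend on $\OO$, $\nu$, $K$, $T$ and the exponents involved. They never depend on $n$ or on $\phi\in\UU$.

\section{Main Result}

Let $\mathcal L:[0,T]\times V\times H\to[0,\infty)$ be continuous, and Lipschitz in the last two variables uniformly in $t$. The main example is $\mathcal L=\|\nabla\times u\|_{L^2}$. For a nonempty closed set $\TT\subset[0,T]$ and $p>0$, we consider
\begin{equation}
\label{cost}
J(\phi)=\E\sup_{t\in\TT}\mathcal L\big(t,u_\phi,\phi(t,u_\phi)\big)^p,\qquad
\bar J(\phi)=\sup_{t\in[0,T]}\E\,\mathcal L\big(t,u_\phi,\phi(t,u_\phi)\big)^2 .
\end{equation}
Our main theorem provides the moments that these costs require.

\begin{Theorem}
\label{main}
Let $g$ satisfy \eqref{lip} and be polynomially nondegenerate. Let $T>0$ and $m\ge2$. There are $C$ and $N$ such that the following holds for $u=u^n_\phi$, for all $\phi\in\UU$ and $n\in\mathbb N\cup\{\infty\}$.
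\begin{enumerate}
\item For every nonempty closed $\TT\subset[0,T]$ and every $\Lambda\ge2$,
\begin{equation}
\label{tail}
\PP\Big(\sup_{t\in\TT}\|u(t)\|_V^2>\Lambda\Big)\le C\,\E(1+\|u_0\|_V)^N\,\frac{\mathcal N(\TT,1/\Lambda)}{\Lambda\,(\log\Lambda)^m}.
\end{equation}
\item For every $t_0\in(0,T]$,
\begin{equation}
\label{fixed}
\sup_{t\in[t_0,T]}\E\Big[\|u(t)\|_V^2+\|Au(t)\|_H\Big]\le C(t_0)\,\E(1+\|u_0\|_H)^N .
\end{equation}
\end{enumerate}
\end{Theorem}

The next two theorems need no nondegeneracy.

\begin{Theorem}
\label{degenerate}
Let $g$ satisfy \eqref{lip}, let $\phi\in\UU$, and let $u_0\in V$ be deterministic. For $0<p\le2$, the set $\{t:\E\|u_\phi(t)\|_V^p=\infty\}$ has zero Hausdorff measure of dimension $p/2$.
\end{Theorem}

\begin{Theorem}
\label{counter}
Let $g$ satisfy \eqref{lip}, let $\phi\in\UU$, and let $p>0$. There is an initial law on $\mathcal V$ such that
\[
\E\|u_0\|_V^p+\E\,e^{\|u_0\|_H^2}<\infty,\qquad\E\sup_{[0,T]}\|u_\phi\|_V^p=\infty\quad\text{for every }T>0 .
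\]
Moreover, $\E\sup_{[0,T]}\|u_\phi-u^n_\phi\|_V^p=\infty$ for every finite $n$.
\end{Theorem}

For $p=2$ and polynomially nondegenerate noise, the solution in Theorem \ref{counter} has finite mean enstrophy at every time by \eqref{fixed}, while its peak enstrophy has infinite mean. Theorem \ref{counter} is proved in the Appendix.

We first prove three lemmas and a proposition. In all four, $u=u^n_\phi$ starts from a deterministic $x\in V\cap H_n$, and
\[
R=1+\|x\|_V,\qquad X_t=e+\|u(t)\|_V^2,\qquad\Gamma_t=(1+\|u(t)\|_H^2)X_t .
\]
The first lemma is the computation of \cite{KUZ}, with all moments retained.

\begin{Lemma}
\label{log}
There is a continuous martingale $M$ with $M_0=0$ and $d\langle M\rangle\le C\,dt$ such that
\begin{equation}
\label{logineq}
d\log X+\nu\frac{\|Au\|_H^2}{X}\,dt\le C\,\Gamma\,dt+dM .
\end{equation}
For every $p\ge1$, the random variable
\[
\Xi=\sup_{[0,T+1]}\log X+\int_0^{T+1}\Big(\Gamma+\frac{\|Au\|_H^2}{X}\Big)dt
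\]
satisfies $\E\,\Xi^p\le C_pR^{4p}$.
\end{Lemma}

\begin{proof}
By \eqref{B2} and Young's inequality,
\[
2\,|\langle B(u,u)-f-\phi,Au\rangle|\le\nu\|Au\|_H^2+C\|u\|_H^2\|u\|_V^4+CX .
\]
We apply It\^o's formula to $\log X$, use \eqref{lip}, and drop the nonpositive term coming from the concavity of the logarithm. This gives \eqref{logineq} with $dM=2X^{-1}\langle Au,g(u)\,d\WW\rangle$. The bound on $\langle M\rangle$ follows from \eqref{lip} with $Y=V$. The bound on $\Xi$ follows from \eqref{energy} and the Burkholder--Davis--Gundy inequality.
\end{proof}

For $\Lambda\ge2$, define
\[
\mathcal E_t=\Big\{\sup_{[t,t+1/\Lambda]}X>\Lambda\Big\}\cup\big\{\|Au(t)\|_H>\Lambda\big\}.
\]
The second lemma is the desired estimate on average over time.

\begin{Lemma}
\label{average}
For every $m\ge1$,
\[
\int_0^T\PP(\mathcal E_t)\,dt\le\frac{C_mR^{4m+4}}{\Lambda\,(\log\Lambda)^m}.
\]
\end{Lemma}

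\begin{proof}
Let $G=\{\sup_{[0,T+1]}X>\sqrt\Lambda\}$, so that $\one_G\le(2\Xi/\log\Lambda)^m$. Let $G_t$ be the event that $M_s-M_t\ge1$ for some $s\in[t,t+1/\Lambda]$. By \eqref{expo}, $\PP(G_t)\le e^{-c\Lambda}$.

The first event in $\mathcal E_t$ is contained in $G$. On it, either $X_t>e^{-2}\Lambda$, or $\log X$ increases by at least $2$ within the interval. By \eqref{logineq}, its indicator is therefore at most
\[
\one_G\Big(\frac{e^2X_t}{\Lambda}+C\int_t^{t+1/\Lambda}\Gamma\,ds\Big)+\one_{G_t}.
\]
The indicator of the second event is at most
\[
\one_G\frac{\|Au(t)\|_H}{\Lambda}+\Lambda^{-3/2}\frac{\|Au(t)\|_H^2}{X_t}.
\]
We have $X\le\Gamma$ and $\|Au\|_H\le X+\|Au\|_H^2/X$. Integration in $t$ gives
\[
\int_0^T\PP(\mathcal E_t)\,dt\le\frac C\Lambda\,\E[\one_G\,\Xi]+\Lambda^{-3/2}\,\E\,\Xi+Te^{-c\Lambda},
\]
and Lemma \ref{log} finishes the proof.
\end{proof}

The energy need not have exponential moments. The third lemma shows that it is nevertheless under control, up to probability $e^{-L}$, for a time of order $1/L$. For $0<r\le1$, set
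\[
\sigma_r=\inf\Big\{t:\|u(t)-x\|_H^2+\nu\int_0^t\|u-x\|_V^2\,ds\ge r^2\Big\}.
\]

\begin{Lemma}
\label{short}
There is $c_0>0$ such that $\PP(\sigma_r\le\tau)\le e^{-L}$ whenever $L\ge1$ and $\tau\le c_0r^2/(LR^4)$.
\end{Lemma}

\begin{proof}
Put $z=u-x$. Then $\langle B(u,u),z\rangle=\langle B(x,x),z\rangle+\langle B(z,x),z\rangle$. Before $\sigma_r$ we have $\|z\|_H\le1$, so this is at most $CR^2\|z\|_V$ in absolute value. Also $|\langle Ax,z\rangle|\le R\|z\|_V$. Up to $\sigma_r$, It\^o's formula and Young's inequality give
\[
d\|z\|_H^2+\nu\|z\|_V^2\,dt\le CR^4\,dt+dM',\qquad d\langle M'\rangle\le CR^2r^2\,dt .
\]
If $c_0$ is small and $\sigma_r\le\tau$, then $M'$ reaches $r^2/2$ by the time $\sigma_r\wedge\tau$. By \eqref{expo}, this has probability at most $\exp(-r^2/(8CR^2\tau))\le e^{-L}$.
\end{proof}

We now come to the key step, a Harnack inequality in time with an exponentially small defect. Set
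\begin{equation}
\label{Psi}
\Psi(\tau)=\int_0^\infty(z+\tau^{-1})^2\,\psi\big((z+\tau^{-1})^2\big)^2e^{-\nu z}\,dz .
\end{equation}

\begin{Proposition}
\label{shift}
Let $g$ be $\psi$-nondegenerate, with $\Psi$ finite. There is $c_1\in(0,1\wedge T)$ with the following property. Suppose that
\[
L\ge1,\qquad0<\tau\le\frac{c_1}{LR^4},\qquad0\le s\le s_0:=\frac{c_1}{LR^4\,(1+\Psi(\tau))}.
\]
Then every Borel set $\mathcal A\subset C([\tau,T];H)$ satisfies
\begin{equation}
\label{harnack}
\PP(u\in\mathcal A)\le6\,\PP\big(u(s+\cdot)\in\mathcal A\big)+3e^{-L}.
\end{equation}
\end{Proposition}

\begin{proof}
Let $r^2=c_2/(L(1+\Psi(\tau)))$, where $c_2\in(0,1]$ is fixed in Step 2. We then take $c_1$ so small that
\begin{equation}
\label{choices}
c_1\le c_0,\qquad c_1\le\frac1{8K^2},\qquad s_0\le\frac{c_0r^2}{R^4},\qquad Ks_0\le r .
\end{equation}
Let $u^y$ denote the solution of \eqref{eq} with initial value $y\in H_n$ and the shifted feedback $\phi(s+\cdot,\cdot)$. We first show that
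\begin{equation}
\label{space}
\PP(u\in\mathcal A)\le e\,\PP(u^y\in\mathcal A)+3e^{-L}\qquad\text{if }\|y-x\|_H\le r .
\end{equation}

\emph{Step 1: a coupling that is exact at time $\tau$.} Put $\lambda(t)=(\tau-t)^{-2}$. On $[0,\tau)$, let $v$ solve \eqref{eq} with feedback $\phi$, initial value $y$ and the additional drift $-\nu\lambda(t)\Pi_{\lambda(t)}(v-u)$. Let $w=v-u$. By \eqref{B1},
\[
2|\langle B(v,v)-B(u,u),w\rangle|\le\nu\|w\|_V^2+C\|u\|_V^2\|w\|_H^2 .
\]
Hence It\^o's formula and \eqref{gap} give
\[
d\|w\|_H^2\le\big(-\nu\lambda(t)+C+C\|u\|_V^2\big)\|w\|_H^2\,dt+\|w\|_H^2\,dZ .
\]
Here $Z_0=0$ and $dZ=2\one_{\{w\ne0\}}\|w\|_H^{-2}\langle w,(g(v)-g(u))\,d\WW\rangle$, so that $d\langle Z\rangle\le4K^2dt$. Dividing by the stochastic exponential of $Z$, we obtain
\begin{equation}
\label{decay}
\|w(t)\|_H^2\le r^2\exp\Big(-\nu\int_0^t\lambda+C\int_0^t(1+\|u\|_V^2)+Z_t\Big).
\end{equation}
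Let $\rho=\tau\wedge\sigma_1\wedge\inf\{t<\tau:Z_t\ge1\}$. By Lemma \ref{short}, \eqref{expo} and \eqref{choices},
\begin{equation}
\label{fail}
\PP(\rho<\tau)\le2e^{-L}.
\end{equation}
Moreover $\int_0^\rho\|u\|_V^2\le2/\nu+2\tau R^2\le C$. Thus \eqref{decay} becomes
\begin{equation}
\label{decay2}
\|w(t)\|_H^2\le Cr^2\exp\Big(-\nu\Big[\frac1{\tau-t}-\frac1\tau\Big]\Big),\qquad t<\rho .
\end{equation}

Define $k(t)=-\nu\lambda(t)\Pi_{\lambda(t)}w(t)$ for $t<\rho$, and $k(t)=0$ for $t\ge\rho$. By \eqref{decay2}, $k$ is a bounded progressively measurable process in $H_n$. Let $\tilde v$ solve \eqref{eq} on $[0,T]$ with feedback $\phi$, initial value $y$ and the additional force $k$. By uniqueness, $\tilde v=v$ before $\rho$. On $\{\rho=\tau\}$, continuity and \eqref{decay2} give $\tilde v(\tau)=u(\tau)$. Using uniqueness once more,
\begin{equation}
\label{meet}
\tilde v=u\ \text{ on }[\tau,T],\quad\text{almost surely on }\{\rho=\tau\}.
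\end{equation}

\emph{Step 2: change of measure.} By \eqref{nd} and \eqref{U2}, the process
\[
h(t)=g(\tilde v)^\dagger\big(k(t)+\phi(t,\tilde v)-\phi(s+t,\tilde v)\big)
\]
is well defined. Its norm is at most $\psi(\lambda(t))\|k(t)\|_H+Ks$ before $\rho$, and at most $Ks$ afterwards. We use \eqref{decay2} and substitute $z=(\tau-t)^{-1}-\tau^{-1}$. This gives the almost sure bound
\[
\int_0^T\|h\|_U^2\,dt\le Cr^2(1+\Psi(\tau))=\frac{Cc_2}{L}.
\]
The constant $C$ does not depend on $c_1$ or $c_2$. We choose $c_2$ so that $Cc_2\le1/8$. Let
\[
D=\exp\Big(-\int_0^T\langle h,d\WW\rangle_U-\frac12\int_0^T\|h\|_U^2\,dt\Big),\qquad d\mathbb Q=D\,d\PP .
\]
By Girsanov's theorem, $\WW+\int h\,dt$ is a cylindrical Brownian motion under $\mathbb Q$. The process $\tilde v$ solves \eqref{eq} with this noise, the shifted feedback and no additional force. Its law under $\mathbb Q$ is therefore the law of $u^y$. By \eqref{expo},
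\[
\PP(D<1/e)\le\PP\Big(\int_0^T\langle h,d\WW\rangle_U\ge\frac12\Big)\le e^{-L}.
\]
It follows that $\PP(\tilde v\in\mathcal A)\le e\,\mathbb Q(\tilde v\in\mathcal A)+e^{-L}$. Together with \eqref{fail} and \eqref{meet}, this proves \eqref{space}.

\emph{Step 3: the time shift.} By \eqref{choices} and Lemma \ref{short} with $L=1$, we have $\|u(s)-x\|_H\le r$ with probability at least $1/2$. Given $u(s)=y$, the process $u(s+\cdot)$ has the law of $u^y$. Hence \eqref{space} implies
\[
\PP\big(u(s+\cdot)\in\mathcal A\big)\ge\frac1{2e}\big(\PP(u\in\mathcal A)-3e^{-L}\big),
\]
and \eqref{harnack} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By conditioning on $\mathcal F_0$, we may take $u(0)=x$ deterministic.

1. Let $x\in V$. It suffices to bound $\PP(\sup_{[t,t+1/\Lambda]}X>\Lambda)$ by $CR^N\Lambda^{-1}(\log\Lambda)^{-m}$ for each $t\in[0,T]$, and then to sum over a cover of $\TT$. Set
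\[
L=2\log\Lambda,\qquad\tau=\frac{c}{LR^6},
\]
with $c>0$ small.

Suppose first that $t\ge\tau$. We apply Proposition \ref{shift} with horizon $T+1$. Since $\psi(\lambda)=K\lambda^K$, we have $\Psi(\tau)\le C\tau^{-4K-2}$. Hence $1/s_0\le C(LR^6)^{4K+3}$. Averaging \eqref{harnack} over $s\in[0,s_0]$ gives
\[
\PP(\mathcal E_t)\le\frac6{s_0}\int_0^{T+1}\PP(\mathcal E_{t'})\,dt'+\frac3{\Lambda^2}.
\]
Lemma \ref{average}, with $m+4K+3$ in place of $m$, now yields
\begin{equation}
\label{point}
\PP(\mathcal E_t)\le\frac{CR^N}{\Lambda\,(\log\Lambda)^m},\qquad\tau\le t\le T .
\end{equation}

Suppose next that $t<\tau$. We may assume $\Lambda\ge C_1R^7$ with $C_1$ large, because otherwise the desired bound is trivial for $N\ge14$. Then $1/\Lambda\le\tau$, and $[t,t+1/\Lambda]\subset[0,2\tau]$. By Lemma \ref{short} with $r=1/R$ and by \eqref{expo}, outside an event of probability $2\Lambda^{-2}$ we have $\sigma_{1/R}>2\tau$ and $\sup_{[0,2\tau]}M\le1$. In that case $\|u\|_H\le CR$ on $[0,2\tau]$ and $\int_0^{2\tau}X\le CR^{-2}$, so $\int_0^{2\tau}\Gamma\le C$. By \eqref{logineq}, $X\le CR^2\le\Lambda$ on $[0,2\tau]$. This proves \eqref{tail}.

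2. We take $c\le t_0/2$ above, so that \eqref{point} holds for all $t\in[t_0/2,T]$ and all $\Lambda\ge2$. Integration in $\Lambda$ gives
\begin{equation}
\label{fromV}
\sup_{t\in[t_0/2,T]}\E\big[\|u(t)\|_V^2+\|Au(t)\|_H\big]\le C(t_0)(1+\|x\|_V)^N .
\end{equation}
For $x\in H$, put $I_t=1+\int_0^t\|u\|_V^2$ and
\[
\sigma=\inf\big\{t:\|u(t)\|_V^2\le4I_t^2/t_0\big\}.
\]
Before $\sigma$ we have $(1/I)'\le-4/t_0$, so $\sigma\le t_0/4$. By lower semicontinuity, $\|u(\sigma)\|_V\le2t_0^{-1/2}I_T$. We apply the strong Markov property at $\sigma$, and \eqref{fromV} for the shifted feedback. This bounds the left side of \eqref{fixed} by $C(t_0)\E I_T^N$. By \eqref{energy}, we obtain \eqref{fixed} after doubling $N$.
\end{proof}

\begin{Remark}
The proof also applies to much smoother noise, at the cost of the endpoint exponent. Let $\psi(\lambda)=K\exp(K\lambda^\theta)$ with $0<\theta<1/2$, and fix $x\in V$. Then $\Psi(\tau)\le C\exp(C\tau^{-2\theta})$, so $1/s_0\le C_{x,\epsilon}\Lambda^\epsilon$ for every $\epsilon>0$. It follows that $\sup_{t\le T}\E\|u(t)\|_V^p<\infty$ for all $0<p<2$.
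\end{Remark}

\begin{Remark}
Any improvement of the exponent $2$ would give a polynomial moment of the supremum over the whole interval. Indeed, \eqref{logineq} implies $dX^\epsilon\le CX^\epsilon\Gamma\,dt+\epsilon X^\epsilon dM$. If $\E\int_0^TX^{1+2\epsilon}dt<\infty$, then H\"older's inequality, \eqref{energy} and the Burkholder--Davis--Gundy inequality give $\E\sup_{[0,T]}X^\epsilon<\infty$.
\end{Remark}

\begin{proof}[Proof of Theorem \ref{degenerate}]
Fix $T$. For $j\ge1$, let $I_{j,k}=2^{-j-1}[k,k+1]$ and $\pi_{j,k}=\PP(\sup_{I_{j,k}}X>2^j)$. If $t\in I_{j,k-1}$, then $I_{j,k}\subset[t,t+2^{-j}]$. Lemma \ref{average}, which does not use \eqref{nd}, gives
\[
\sum_{1\le k\le2^{j+1}T}\pi_{j,k}\le Cj^{-4}.
\]
Call one of these intervals bad if $\pi_{j,k}>2^{-jp/2}j^{-2}$. At level $j$ there are at most $C2^{jp/2}j^{-2}$ bad intervals. So the sum of $|I_{j,k}|^{p/2}$ over all bad intervals is finite, and the times lying in infinitely many of them form a set of zero Hausdorff measure of dimension $p/2$. Every other $t\in(0,T]$ satisfies $\sum_j2^{jp/2}\PP(X_t>2^j)<\infty$, which means that $\E X_t^{p/2}<\infty$.
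\end{proof}

We finish with the consequences for approximation and control. On $\UU$ we use pointwise convergence in $H$.

\begin{Corollary}
\label{cor}
Assume the hypotheses of Theorem \ref{main}, and let $\|u_0\|_V$ have all moments. Suppose that $\mathcal N(\TT,\delta)\le C\delta^{-d}$ for $\delta\le1$, where $0\le d<1$, and let $0<p\le2(1-d)$. If $\phi_j\to\phi$ in $\UU$ and $n_j\to\infty$, with $n_j=\infty$ allowed, then
\[
\sup_{t\in[0,T]}\E\|u^{n_j}_{\phi_j}(t)-u_\phi(t)\|_V^2\to0,\qquad\E\sup_{t\in\TT}\|u^{n_j}_{\phi_j}(t)-u_\phi(t)\|_V^p\to0 .
\]
The costs $J$ and $\bar J$ in \eqref{cost} are finite and continuous on $\UU$, and each attains its minimum there.
\end{Corollary}

\begin{proof}
By \eqref{tail} with $m=2$, the variables $\|u^n_\phi(t)\|_V^2$ and $\sup_\TT\|u^n_\phi\|_V^{2(1-d)}$ exceed $y\ge2$ with probability at most $C/(y\log^2y)$. They are therefore uniformly integrable, uniformly in $t$, $n$ and $\phi$. The two limits now follow from Lemma \ref{prob}.

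The class $\UU$ is equicontinuous on bounded sets, so $\phi_j\to\phi$ uniformly on compact sets. Hence $\phi_j(t,u_{\phi_j})\to\phi(t,u_\phi)$ in $C([0,T];H)$ in probability. Since $\mathcal L(t,x,\phi(t,x))\le C(1+\|x\|_V)$, uniform integrability gives the continuity of $J$ and $\bar J$.

For $x\in V$, the set $\{\phi(t,x):\phi\in\UU\}$ is bounded in $V$, and hence precompact in $H$. The space $V$ is dense in $H$, and conditions \eqref{U1} and \eqref{U2} pass to pointwise limits. By the Arzel\`a--Ascoli theorem, $\UU$ is sequentially compact, so the minima are attained.
\end{proof}

\section{Appendix}

The first lemma is a version of the convergence results in \cite{KUZ,U}. We include a proof under our assumptions.

\begin{Lemma}
\label{prob}
Let $u_0\in V$ almost surely, $\phi_j\to\phi$ in $\UU$, and $n_j\to\infty$. Then $u^{n_j}_{\phi_j}\to u_\phi$ in $C([0,T];V)$ in probability.
\end{Lemma}

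\begin{proof}
Write $u=u_\phi$, $w=u^{n_j}_{\phi_j}-u$ and $P=P_{n_j}$. Set
\begin{align*}
a_j&=(I-P)(B(u,u)-f)+P\phi_j(t,u)-\phi(t,u),\\
\epsilon_j(t)&=\|w(0)\|_V^2+\int_0^t\big(\|a_j\|_H^2+\|(I-P)g(u)\|_{L_2(U,V)}^2\big)ds .
\end{align*}
By dominated convergence, $\epsilon_j(T)\to0$ almost surely. We have
\[
\|B(u+w,u+w)-B(u,u)\|_H\le C\|Au\|_H\|w\|_V+C\|w\|_V^{3/2}\|Aw\|_H^{1/2}.
\]
Let $\rho_j$ be the first time that $\|w\|_V\ge1$. Before $\rho_j$, It\^o's formula and Young's inequality give
\[
d\|w\|_V^2\le C(1+\|Au\|_H^2)\|w\|_V^2\,dt+C\,d\epsilon_j+dM_j
\]
with a local martingale $M_j$. Let $G_t=\exp(-C\int_0^t(1+\|Au\|_H^2))$. Lenglart's inequality shows that $\sup_{t\le T\wedge\rho_j}G_t\|w(t)\|_V^2\to0$ in probability. Since $G_T$ is positive and does not depend on $j$, we get $\PP(\rho_j\le T)\to0$, and the claim follows.
\end{proof}

The second lemma says that the wall can amplify the enstrophy by any factor. That vorticity cannot remain bounded in $L^2$ in the inviscid limit when the Euler flow slips along the wall is known; see \cite{K17}. We give a direct argument at a small scale, where the noise has no time to act.

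\begin{Lemma}
\label{amplify}
For every $b>0$ there is $a\ge1$ with the following property. For all small $\ell>0$ there is $x\in\mathcal V$ with $\|x\|_H=a$ and $\|x\|_V\ge c/\ell$, such that the solution $u_\phi$ starting from $x$ satisfies
\[
\PP\Big(\sup_{[0,\ell^2]}\|u_\phi\|_V\ge b\|x\|_V\Big)\ge\frac12 .
\]
\end{Lemma}

\begin{proof}
Place the origin on $\partial\OO$, with inner normal $(0,1)$. For small $\ell$, the domain $\OO_\ell=\ell^{-1}\OO$ contains the unit disk $D$ centered at $(0,2)$, and it is disjoint from $-D$. All norms and integrals below are over $\OO_\ell$, and the constants do not depend on $\ell$.

Let $q(y)=\operatorname{Re}\,(y_1+iy_2+2i)^{-1}$. Then $\nabla^\perp q$ is the gradient of a single-valued harmonic function. For a divergence-free $v\in H^1_0(\OO_\ell)$ with vorticity $\omega$, integration by parts gives
\begin{equation}
\label{orth}
\int\omega q=0,\qquad Q(v):=\int\omega\,v\cdot\nabla q=-\int v\otimes v:\nabla\nabla^\perp q .
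\end{equation}
In particular, $Q$ is a bounded quadratic form on $L^2$. At $(0,2)$ the matrix $\nabla\nabla^\perp q$ is symmetric, traceless and nonzero. Take a stream function supported close to this point and elongated along an eigenvector with negative eigenvalue. This gives a fixed smooth divergence-free $v_0$, supported in $D$, with $\|v_0\|_{L^2}=1$ and $Q(v_0)=2\gamma>0$.

Let $x=(a/\ell)v_0(\cdot/\ell)$ and $v(t,y)=(\ell/a)u_\phi(\ell^2t/a,\ell y)$. Then $v(0)=v_0$ and $\|v\|_{L^2}=\|u_\phi\|_H/a$, and $v$ solves the equation on $\OO_\ell$ with viscosity $\nu/a$. Write $o(1)$ for terms that tend to zero in probability, uniformly in $t\in[0,1]$, as $\ell\to0$ with the other parameters fixed. The interval $[0,1]$ corresponds to an original time of at most $\ell^2$. By \eqref{energy}, the force, the feedback and the noise therefore contribute $o(1)$ to the energy balance of $v$. They also contribute $o(1)$ to its weak formulation, for deterministic test fields bounded in $L^2$.

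It follows that $\|v(t)\|_{L^2}^2\le1+o(1)$. Testing with $v_0$ gives $|\int(v(t)-v_0)\cdot v_0|\le Ct+o(1)$. Thus $\|v(t)-v_0\|_{L^2}^2\le Ct+o(1)$. So there is $t_1\in(0,1]$, independent of $a\ge1$, such that
\begin{equation}
\label{positive}
Q(v(t))\ge\gamma-o(1),\qquad0\le t\le t_1 .
\end{equation}

Let $\varrho$ be the distance to $\partial\OO_\ell$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. For small $\delta$, put $\eta=\chi(\log\varrho/\log\delta)$. Then $\eta=1$ where $\varrho\ge\delta$, $\eta=0$ where $\varrho\le\delta^2$, and $|\nabla\eta|\le C/(\varrho|\log\delta|)$. Testing with $\nabla^\perp(q\eta)$ gives
\begin{equation}
\label{weak}
\Big[\int\omega q\eta\Big]_{0}^{t_1}=\int_0^{t_1}\!\!\int\Big(\omega\,v\cdot\nabla(q\eta)+\frac\nu a\,\omega\,\Delta(q\eta)\Big)+o(1).
\end{equation}
Consider the event that $\|\nabla v\|_{L^2}\le b':=b\|\nabla v_0\|_{L^2}$ on $[0,t_1]$. By the decay of $q$, we have $\int_{\varrho<\delta}q^2\le C\delta$ and $\|\Delta(q\eta)\|_{L^2}\le C_\delta$. On this event, the first identity in \eqref{orth} gives
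\[
\Big|\int\omega q\eta\Big|=\Big|\int\omega q(1-\eta)\Big|\le Cb'\delta^{1/2}.
\]
Hardy's inequality $\|v/\varrho\|_{L^2}\le C\|\nabla v\|_{L^2}$, whose constant is scale invariant, gives
\[
\Big|\int\omega\,v\cdot\nabla(q\eta)-Q(v)\Big|\le Cb'^2\Big(\delta+\frac1{|\log\delta|}\Big).
\]
Inserting these bounds and \eqref{positive} into \eqref{weak}, we find that on this event
\[
\gamma t_1\le Cb'\delta^{1/2}+\frac{Cb'^2}{|\log\delta|}+\frac{C_\delta b'}{a}+o(1).
\]
We choose $\delta$ small, and then $a$ large, so that the first three terms on the right add up to at most $\gamma t_1/2$. The probability of the event then tends to zero as $\ell\to0$. Scaling back proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{counter}]
For $j\ge1$, apply Lemma \ref{amplify} with $b=2^{j/p}$ to get $a_j$. Then take $\ell_j\le1/j$ so small that the resulting datum $x_j$ satisfies $\|x_j\|_V^p\ge e^{a_j^2}$. Give $x_j$ the mass $2^{-j}\|x_j\|_V^{-p}$, and put the remaining mass at $0$. Then $\E\|u_0\|_V^p\le1$ and $\E e^{\|u_0\|_H^2}\le2$, while
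\[
\E\sup_{[0,T]}\|u_\phi\|_V^p\ge\sum_{j:\ \ell_j^2\le T}2^{-j}\|x_j\|_V^{-p}\cdot\frac12\cdot2^j\|x_j\|_V^p=\infty .
\]
For finite $n$ we have $\|u^n_\phi\|_V^2\le\lambda_n\|u^n_\phi\|_H^2$. Hence $\E\sup_{[0,T]}\|u^n_\phi\|_V^p<\infty$ by \eqref{energy}, which gives the last assertion.
\end{proof}

\end{document}
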